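# Convexly Regularized Likelihood Estimators: General Lower Bounds and Exact Prediction Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang and Lederer bounded the Kullback–Leibler loss of maximum regularized likelihood estimators at a "slow rate" and conjectured that this rate cannot be improved in general. We derive an inequality that restricts the whole regularization path of every convex regularizer in every differentiable model. It yields the conjectured counter-examples for logistic regression, Poisson regression, and Gaussian graphical models, each valid for all norm penalties at once. We then determine exactly what convex regularization can achieve in logistic regression with $n$ observations and $p$ independent Gaussian covariates. For sparse or low-rank coefficients with Gaussian width $w$, and over a wide range of dimensions, the best rate is $\min\{p/n,\,w/\sqrt p\}$. A non-convex regularizer attains $w^2/n$.

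## 1 Introduction

### 1.1 Overview

A maximum regularized likelihood estimator (MRLE) minimizes $-\log f_\Lambda(X)+r\,u(\Lambda)$. Zhuang & Lederer (2017) proved that its Kullback–Leibler loss is at most $r\,u(\Lambda^*)+r\,u(-\Lambda^*)$ once $r$ dominates the noise. They assume a convex parametrization and a definite, positively homogeneous regularizer $u$. Their paper ends with a conjecture: the bound should be sharp up to logarithms beyond linear regression, and there should be general counter-examples to "fast rates".

A counter-example for one regularizer may only show that the regularizer was badly chosen. We therefore ask how well the *best* convex regularizer predicts when it is given the *best* tuning parameter.

The obstruction that we find is not correlation in the design. It is the variation of the Fisher information. A convex regularizer that is steep enough to suppress noise where the information is large must also be steep where the information is small, and there it causes a large bias.

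Section 2 gives the general inequality, Section 3 treats three model classes, and Section 4 discusses the scope of the results. Appendices A and B contain the proofs, Appendix C the empirical process bounds, and Appendix D notation and facts about the logistic model.

### 1.2 Related Literature

In linear regression, slow rates are unavoidable on certain ill-conditioned designs for the lasso (Foygel & Srebro, 2011; Dalalyan et al., 2017) and for coordinate-separable convex regularizers (Zhang et al., 2017). We follow the last paper in allowing oracle tuning. Bellec (2018) analyzes the conflict between noise suppression and bias at large signals, which is also the mechanism here. Celentano & Montanari (2022) and Tan et al. (2026) establish limits of convex penalties for linear models under proportional asymptotics. The idea that a convex regularizer is governed by the convex hull of the signals appears in Chandrasekaran et al. (2012).

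The classical fast rates for generalized linear and graphical models assume bounded signals or bounded eigenvalues (van de Geer, 2008; Rothman et al., 2008; Alquier et al., 2019). For unregularized logistic regression, Chardon et al. (2024) obtain the sharp dependence on the signal strength. Our Lemma C1 uses the same localization scheme.

Stojanovic et al. (2022) show that the maximum $\ell_1$-margin classifier has error of order $n^{-1/3}$, up to logarithms, even for sparse signals. Donhauser et al. (2022) show that smoother norms can do better. Like these authors, we use Gaussian comparison inequalities. Our optimal regularizer combines a structured part with a dense part, an idea taken from the lava estimator of Chernozhukov et al. (2017).

### 1.3 Our Contribution

First, we supply the conjectured counter-examples (Theorems 4 and 5). They match the bound of Zhuang & Lederer up to logarithms and apply to every convex member of their class of regularizers. For generalized linear models, we also identify the exponential families that admit fast rates in a one-way layout.

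Second, we determine the rate of the best convex regularizer in logistic regression with vector, matrix, or tensor covariates (Theorems 2 and 3, Corollary 1). The rate has a plateau: throughout $p\le n\le p^{3/2}/w$, additional observations do not improve it. To our knowledge, neither the rate nor a regularizer attaining it was known.

## 2 General Theory

Let $\mathcal L$ be an open convex subset of a Euclidean space with norm $|\cdot|$. The data $X$ consist of $n$ observations with joint density $f_{\Lambda^*}$, where $\Lambda^*\in\mathcal L$. We assume only that $\Lambda\mapsto\log f_\Lambda(X)$ is differentiable, and we write $S(\Lambda)$ for its gradient. The loss per observation is
$$d(\Lambda;\Lambda^*):=\frac1n\,\mathbb E_{\Lambda^*}\log\frac{f_{\Lambda^*}(X)}{f_\Lambda(X)}.$$

For a regularizer $u:\mathcal L\to(-\infty,\infty]$, define the path and its smallest loss by
$$\mathcal P_u:=\bigcup_{r\ge0}\ \operatorname*{argmin}_{\Lambda:\,u(\Lambda)<\infty}\{-\log f_\Lambda(X)+r\,u(\Lambda)\},\qquad D_u:=\inf_{\widehat\Lambda\in\mathcal P_u}d(\widehat\Lambda;\Lambda^*).$$
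A lower bound on $D_u$ covers every choice of $r$, including choices that use the data and $\Lambda^*$. We call $u$ a *gauge* if it is convex, non-negative, and positively homogeneous. The letters $c,C$ denote positive universal constants whose values may change.

**Theorem 1 (path inequality).** *Let $B_1,\dots,B_N\subset\mathcal L$ be non-empty and let $u$ be convex. There is an index $j$, determined by $u$ and these sets, such that for all data and all $\widehat\Lambda\in\mathcal P_u\cap B_j$,*
$$\max_{k}\ \inf_{\Lambda\in B_k}\langle S(\widehat\Lambda),\Lambda\rangle\ \le\ \langle S(\widehat\Lambda),\widehat\Lambda\rangle.\tag{1}$$
*If $u$ is a gauge, the right-hand side is also non-negative.*

The proof is a short revealed-preference argument in the spirit of Afriat (1967). The point is that neither $u$ nor $r$ occurs in (1). We take $B_k$ to be a neighborhood of a candidate parameter $\Lambda_k$. Suppose that, for each $j$, data drawn from $\Lambda_j$ typically violate (1) throughout $B_j$. Then every convex regularizer has a candidate whose neighborhood its entire path misses.

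## 3 Examples

### 3.1 Logistic Vector, Matrix, and Tensor Regression

Let $(x_i,y_i)$, $i\le n$, be independent, with $x_i\sim\mathcal N(0,I_p)$, $y_i\in\{\pm1\}$, and
$$P(y_i\mid x_i)=\sigma(y_i\langle x_i,\beta^*\rangle),\qquad\sigma(t):=1/(1+e^{-t}).$$
Matrices and tensors are identified with vectors of length $p$. The loss $d$ is the excess logistic risk on a new observation.

For a finite set $\mathcal A=-\mathcal A$ of unit vectors and $\gamma\sim\mathcal N(0,I_p)$, put
$$w_{\mathcal A}(\varrho):=\mathbb E\sup\{\langle\gamma,\beta\rangle:\beta\in\operatorname{conv}\mathcal A,\ |\beta|\le\varrho\}.$$

**Theorem 2 (lower bound).** *There is a universal constant $C_0$ with the following property. Suppose that*
$$R\ge\max\Big\{\frac np,\sqrt{\frac pn}\Big\},\qquad R\,w_{\mathcal A}\Big(\Big(\frac p{nR^2}\Big)^{1/3}\Big)\ge C_0\sqrt p,\qquad n\ge C_0R\log|\mathcal A|.\tag{2}$$
*Then, for a set of designs of probability at least $0.99$, every convex $u$ admits an $a\in\mathcal A$ such that under $\beta^*=Ra$,*
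$$P(D_u\ge c/R\mid x_1,\dots,x_n)\ge0.9.$$
*The regularizer may depend on the design. If it does not, neither does $a$.*

We turn to upper bounds. The *width* of a cone $T$ is $\mathbb E\sup\{\langle\gamma,\Delta\rangle:\Delta\in T,|\Delta|\le1\}$. A closed cone $\Theta=-\Theta\ne\{0\}$ has *complexity* $w\ge1$ if $\Theta-\Theta$ has width at most $w$ and there is a norm $v$ such that, for every unit vector $a\in\Theta$:

- $v(a)\ge1$, and $v$ has a subgradient at $a$ of Euclidean length at most $2$;
- the descent cone $\{\lambda(\beta-a):\lambda\ge0,\ v(\beta)\le v(a)\}$ has width at most $w$.

We use the condition
$$w/\sqrt p\le c\min\{1,(n/p)^3\}\tag{3}$$
with a small constant $c$. It holds for all $p\le n$ if $w^2/p$ is small, and it allows $p$ up to the order $n^{6/5}w^{-2/5}$.

**Theorem 3 (upper bounds).** *Let $\Theta$ have complexity $w$. Each bound below holds, for every $\beta^*\in\Theta$, with probability at least $0.9$.*

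1. *The Euclidean norm $u=|\cdot|$ gives $D_u\le Cp/n$.*
2. *Under (3), a convex $u$ that depends on neither the data nor $\beta^*$ gives $D_u\le Cw/\sqrt p$.*
3. *The regularizer equal to $|\beta|$ on $\Theta$ and to $\infty$ elsewhere gives $D_u\le Cw^2/n$.*

No bound on $|\beta^*|$ is assumed. The regularizer in part 3 is definite and positively homogeneous, so it belongs to the class of Zhuang & Lederer. Convexity therefore cannot be dropped from Theorem 2.

Define the best convex rate by
$$\mathcal E(\Theta):=\inf_{u\text{ convex}}\ \sup_{\beta^*\in\Theta}\operatorname{median}(D_u),$$
and consider the following classes. For tensors, constants may depend on the order $q$.

| $\Theta$ | dimension | order of $w^2$ |
|---|---|---|
| $s$-sparse vectors | $p$ | $s\log(ep/s)$ |
| $m\times m$ matrices of rank at most $s$ | $p=m^2$ | $sm$ |
| rank-one tensors in $(\mathbb R^m)^{\otimes q}$ | $p=m^q$ | $m$ |

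**Corollary 1 (exact rate).** *For these classes, under (3),*
$$\mathcal E(\Theta)\asymp\min\Big\{\frac pn,\ \frac w{\sqrt p}\Big\}.$$
*The one exception is the sparse class with $n^{2/3}s^{1/3}<p<n^{3/4}s^{1/4}$, where our bounds agree up to a factor $\sqrt{\log(ep/s)}$.*

For sparse vectors and $p=n$, the best convex rate is $\sqrt{s\log(ep/s)/n}$, the square root of the fast rate. For $p\le n^{2/3}s^{1/3}$, no convex regularizer improves on the Euclidean norm, which ignores sparsity. Both conclusions hold already for $s=1$.

The plateau has a geometric explanation. At signal strength $R$, a loss of order $1/R$ corresponds to an error of order one orthogonal to the signal. Once $R$ exceeds $\sqrt p/w$, the convex hull of the signals is wider than the unit ball. A convex regularizer then cannot separate such errors from changes of signal.

### 3.2 Generalized Linear Models

Consider an exponential family $\exp(y\theta-\Psi(\theta))$ whose natural parameter space is an open interval, and let $V:=\Psi''>0$. We use an orthogonal design with $p$ groups of $m$ observations, so that $n=pm$. The parameter $\Lambda$ lists the natural parameters of the groups. The candidates differ from a baseline in one group:
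$$\Lambda_k:=\theta_0\mathbf 1+(\theta_1-\theta_0)e_k,\qquad k\le p.$$

**Theorem 4 (generalized linear models).** *Let $0<2\delta\le|\theta_1-\theta_0|$, and suppose that $e^{-1}\le V(\theta)/V(\theta_i)\le e$ whenever $|\theta-\theta_i|\le\delta$, $i=0,1$. Assume*
$$mV(\theta_1)\delta^2\ge p,\qquad\kappa:=\min\{p,\ V(\theta_0)/V(\theta_1)\}\ge C.$$
*Then every convex $u$ admits a $j$ such that, under $\Lambda_j$, we have $D_u\ge c\kappa/n$ with probability at least $0.9$.*

This gives a dichotomy. If $\sup V/\inf V=\infty$, then for every large $p$ the assumptions hold with $\kappa=p$, suitable $\theta_0,\theta_1,\delta$, and all large $m$. Convex regularization then does not improve on the unregularized rate $p/n$. If the ratio is finite, the lasso attains $C(\sup V/\inf V)\log p/n$; see Appendix B. The binomial, Poisson, gamma, and negative binomial families are of the first kind. The Gaussian family is of the second.

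For logistic or Poisson regression, take $\theta_0=0$, $\theta_1=-\log(4p)$, $\delta=1$, and $m=16p^2$. Lemma 2 of Zhuang & Lederer, with the $\ell_1$-norm and $r=C\sqrt{m\log p}$, gives the upper bound $Cp\log^{3/2}(p)/n$. Theorem 4 gives the lower bound $cp/n$ for every convex regularizer. Their bound is thus attained up to a logarithmic factor.

### 3.3 Graphical Models

Let $X^1,\dots,X^n$ be independent $\mathcal N(0,\Lambda^{-1})$ vectors in $\mathbb R^p$, and let $\mathcal L$ be the positive definite cone. Consider
$$\Lambda_v:=I+p\,vv^\top,\qquad v=(e_k\pm e_l)/\sqrt2,\quad k<l.$$
Each model has a single edge, and all variances lie in $[1/2,1]$. The largest absolute sample correlation identifies the model from $O(\log p)$ observations.

**Theorem 5 (graphical models).** *Let $p\ge C$. Every gauge $u$ admits a $v$ such that, under $\Lambda_v$ and with probability at least $0.9$,*
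$$D_u\ge c\min\{1,\ p^2/n\}.$$
*For arbitrary convex $u$, the same holds with $c\min\{1,p/n\}$.*

Hence no norm penalty is uniformly consistent on these models unless $p^2/n\to0$, in which case no penalty is needed. The entries of $\Lambda_v$ have $\ell_1$-norm $3p$, so the bound of Zhuang & Lederer for the graphical lasso reads $Cp\sqrt{\log p/n}$. At $n=p^2$, no gauge improves on it by more than a factor of order $\sqrt{\log p}$.

## 4 Discussion

The counter-examples that Zhuang & Lederer expected exist, and they need neither correlated covariates nor more than one non-zero effect. They show that the slow rate bound cannot be improved as a general statement about convex regularizers. They do not show that it is attained for every pair $(n,p)$.

The lower bounds do not cover refitting or regularizers built from the responses, such as the adaptive lasso. Theorem 3 concerns the best point on the path and does not supply a tuning rule. The exact rate remains open outside (3), and for graphical models with $p\gg\sqrt n$.

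## Appendix A: Proof of Theorem 1

Choose $j$ to maximize $\inf_{B_j}u$. If this value is $+\infty$, the path does not meet $B_j$. Otherwise, let $\widehat\Lambda\in B_j$ be an MRLE with parameter $r$.

For $u(\Lambda)<\infty$, compare $\widehat\Lambda$ with $\widehat\Lambda+t(\Lambda-\widehat\Lambda)$ and let $t\downarrow0$. Convexity of $u$ gives
$$\langle S(\widehat\Lambda),\Lambda-\widehat\Lambda\rangle\le r\,(u(\Lambda)-u(\widehat\Lambda)).$$
Since $\inf_{B_k}u\le\inf_{B_j}u\le u(\widehat\Lambda)$, taking the infimum over $B_k$ proves (1). For a gauge, take $\Lambda=(1-t)\widehat\Lambda$ with small $t>0$. ∎

## Appendix B: Proofs for the Examples

The first three proofs use the notation of Appendix D.

### Proof of Theorem 2

Put $M:=(pR/n)^{1/3}$ and $k:=Mn/R=p/M^2$. By (2), we have $1\le M\le R$ and $k\ge C_0\log|\mathcal A|$. Also $R\ge C_0\ge4$, because $w_{\mathcal A}\le\sqrt p$. We apply Theorem 1 to
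$$B_a:=\{\nu a+b:\ R/2\le\nu\le2R,\ b\perp a,\ |b|\le1\}.$$
By Lemma D1(iii), it suffices to show that (1) fails throughout $B_a$ under $\beta^*=Ra$.

Fix $a$. The first three steps take place on the event
$$E_a:=\Big\{\sum_i\big(e^{-R\zeta_i/36}+e^{-R\zeta_i/(36M)}\big)\le C_1k\Big\}.$$
The fourth step fixes the universal constant $C_1$ and collects the probabilities.

*Step 1 (the fit within $B_a$).* Let $I:=\{i:R|\zeta_i|\le M\}$. Outside an event of probability $2e^{-ck}$, we have $|I|\ge ck$ and $|G^\top\mathbf 1_I|\le2\sqrt{p|I|}$. For $\beta\in B_a$, the average margin over $I$ is then at most $2M+2\sqrt{p/|I|}\le CM$. Jensen's inequality gives $L(\beta)\ge ck\,e^{-CM}$.

Put $\bar\eta_i:=\Gamma M+R\zeta_i/36$. On $E_a$, we have $\sum_i\ell(\bar\eta_i)\le C_1k\,e^{-\Gamma M}$. Since $M\ge1$, a large universal $\Gamma$ yields
$$\sum_i\ell(\bar\eta_i)<L(\beta)\qquad\text{for all }\beta\in B_a.\tag{4}$$

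*Step 2 (two comparisons).* Let $\|z\|_{\mathcal A}:=\max_{a'\in\mathcal A}\langle z,a'\rangle$. Let $K$ be the projection onto $a^\perp$ of $\frac1{12}\{\beta\in R\operatorname{conv}\mathcal A:|\beta|\le M\}$. Define
$$Q^2:=\sum_i(\Gamma M+M|g_i|-R\zeta_i/36)_+^2.$$
As $t_+^2\le e^t$, we have $\mathbb E_gQ^2\le Ce^\Gamma M^2k=Ce^\Gamma p$ on $E_a$.

Both $Q$ and $\max_K\langle h,b\rangle$ are $M$-Lipschitz in their Gaussian arguments, and $M\sqrt k=\sqrt p$. By Gaussian concentration and (2), outside an event of probability $3e^{-k/2}$,
$$Q\le Ce^{\Gamma/2}\sqrt p,\qquad|h|\le2\sqrt p,\qquad\max_{b\in K}\langle h,b\rangle\ge(C_0/12-2)\sqrt p.$$

Given $\zeta$, apply Lemma D2 to
$$\min_{\alpha\in\mathbb S_+}\max_{b\in K}\ \langle\alpha,\,Gb+R\zeta/36-\Gamma M\mathbf 1\rangle\qquad\text{and}\qquad\max_{\alpha\in\mathbb S_+}\max_{|b|\le1}\ \langle\alpha,\,Gb-R\zeta/36\rangle.$$
The comparison value for the first problem is at least $\max_K\langle h,b\rangle-Q$. For the second, it is at most $|h|+Q$. If $C_0$ is large, the first problem therefore has the larger value, outside an event of probability $Ce^{-k/2}$. By homogeneity, for all $\alpha\in[0,\infty)^n$,
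$$\frac R{12}\big(\langle\alpha,\zeta\rangle+\|G^\top\alpha\|_{\mathcal A}\big)-|G^\top\alpha|\ \ge\ \langle\alpha,\bar\eta\rangle.\tag{5}$$

*Step 3 (violation of the path inequality).* Let $\beta\in B_a$ have margins $\eta$, and put $\alpha_i:=\sigma(-\eta_i)=-\ell'(\eta_i)$. Its score is $z=\langle\alpha,\zeta\rangle a+G^\top\alpha$, and $\langle z,\beta\rangle=\langle\alpha,\eta\rangle$.

We have $|\langle\alpha,\zeta\rangle|\le\|z\|_{\mathcal A}$ and hence $\|G^\top\alpha\|_{\mathcal A}\le2\|z\|_{\mathcal A}$. By (5), the left-hand side of (1) is at least
$$\frac R2\|z\|_{\mathcal A}-|z|\ \ge\ \frac R4\|z\|_{\mathcal A}-|G^\top\alpha|\ \ge\ \langle\alpha,\bar\eta\rangle.$$
Convexity of $\ell$ and (4) give $\langle\alpha,\bar\eta-\eta\rangle\ge L(\beta)-\sum_i\ell(\bar\eta_i)>0$. Thus (1) fails at $\beta$.

*Step 4 (uniformity in $a$).* Let $F_a$ be the event that (1) holds somewhere in $B_a$. We have shown $P(F_a\cap E_a)\le Ce^{-ck}$. By Markov's inequality, its conditional probability is at most $0.05$, except for designs of probability $Ce^{-ck}$.

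By (8), the sum defining $E_a$ has conditional mean at most $4\sum_ie^{-R|\langle x_i,a\rangle|/(36M)}$. By Chernoff's bound, this is at most $Ck$, except for designs of probability $e^{-k}$. Taking $C_1=20C$ bounds the conditional probability of $E_a^c$ by $0.05$.

The union over $a$ of the exceptional designs has probability at most $C|\mathcal A|e^{-ck}\le0.01$. This set does not depend on $u$. ∎

### Proof of Theorem 3

*Parts 1 and 3.* Part 1 is part 3 for the cone $\mathbb R^p$, which has complexity $\sqrt p$. For part 3, let $C_2$ be the constant of Lemma C1. If $n<2C_2w^2$, it suffices to note that $0\in\mathcal P_u$ and $d(0;\beta^*)\le\log2$.

Otherwise, apply Lemma C1 with $T=\Theta+\mathbb Ra$, $W=w$, and $R'=\min\{R,n/(C_2w^2)\}$. This choice of $W$ is valid because the projection of $T$ onto $a^\perp$ lies in $\Theta-\Theta$.

Since $|\beta|\ge\langle\beta,a\rangle$, the lemma localizes all $\beta\in\Theta$ with $L(\beta)+r|\beta|\le L(R'a)+rR'$. So an MRLE exists and is among these points. Its loss is at most $Cw^2/n$, by Lemma D1(i) if $R'=R$ and by Lemma D1(ii) otherwise.

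*Part 2.* We construct nested constraint sets and then treat weak and strong signals. Take $\Gamma\ge1$ from Lemma C2 and a large constant $H$, and set
$$\varepsilon:=\Gamma w/\sqrt p,\qquad R_1:=H\sqrt{n/(p\varepsilon)}.$$
By (3), $\varepsilon\le\min\{1,(n/p)^3\}$. Hence $\varepsilon p/n\le1$ and $R_1\ge H$. We may assume $C_2H^2R_1\varepsilon\le1$, since otherwise $p/n\le C\varepsilon$ and part 1 applies. In particular, $R_1\le1/\varepsilon$.

*Step 1 (the regularizer).* For $\tau_j:=j/(J\varepsilon)$, $j=1,\dots,J$, define
$$\mathcal K_j:=\{v\le\tau_j\}+\{|\cdot|\le t_j\},\qquad t_j:=\sqrt{\varepsilon\tau_j}\;\mathbf 1\{\tau_j\ge R_1\}.$$
Each $\mathcal K_j$ is the unit ball of a norm $N_j$ and lies in the interior of $\mathcal K_{j+1}$. Set $u_1:=N_1$ and $c_1:=1$, and recursively
$$c_j:=\max_{\mathcal K_j}u_{j-1},\qquad u_j:=\max\{u_{j-1},\ c_j+\lambda_j(N_j-1)\}.$$
Here $\lambda_j>0$ is so large that the second term is non-positive on $\mathcal K_{j-1}$.

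Then $u:=u_J$ is convex, $u(0)=0<c_j$, and $\{u\le c_j\}=\mathcal K_j$ for all $j$. By Lagrange duality, the minimizers of $L$ over each $\mathcal K_j$ belong to $\mathcal P_u$.

If $v(\beta^*)\le1/\varepsilon$, move $\beta^*$ along its ray to the nearest level $\tau_j$. The function $d$ is uniformly continuous on compact sets. For large $J$, the move therefore changes the loss on $\mathcal K_J$ by at most $\varepsilon$. By Pinsker's inequality, it changes the law of the data by at most $0.05$ in total variation. It thus suffices to prove the bound with probability $0.95$ when $\min\{v(\beta^*),1/\varepsilon\}=\tau_j$ for some $j$. Let $\widehat\beta$ minimize $L$ over this $\mathcal K_j$.

*Step 2 ($\tau_j<R_1$).* Here $R\vee1\le R_1$. Apply Lemma C1 with $R'=R$, the descent cone of $v$, and $W=R_1w$. Since $W^2/n\le H^2\varepsilon$, its sample size condition holds. Lemma D1(i) gives $d(\widehat\beta;\beta^*)\le CW^2/n\le C\varepsilon$.

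*Step 3 ($\tau_j\ge R_1$).* Apply Lemma C2 with $t=t_j\le1$ and $R'=\tau_j/v(a)\in[\tau_j/2,\tau_j]$. Its conditions hold for large $H$, because
$$M^3\ge\frac{H^2}2,\qquad\frac{M^3}{R'^3}\le\frac{4\varepsilon p}{n\tau_j}\le\frac4H,\qquad\frac{t\sqrt p}{R'w}\ge\frac{\varepsilon\sqrt p}w=\Gamma,\qquad\Big(\frac{Mn}{tp}\Big)^3=\frac{R'n^2}{tp^2}\ge\frac{\sqrt H}2.$$
The last inequality uses $\varepsilon\le(n/p)^3$.

If $R'=R$, Lemma D1(i) bounds the loss by $Ct^2/R\le C\varepsilon$. Otherwise $\tau_j=1/\varepsilon$, and Lemma D1(ii) bounds it by $C/R'\le C\varepsilon$. ∎

### Proof of Corollary 1

*Step 1 (upper bounds).* For sparse vectors, take $v=|\cdot|+\|\cdot\|_1/\sqrt s$. It has the subgradient $a+\operatorname{sign}(a)/\sqrt s$. Its descent cones and $\Theta-\Theta$ lie in $\{\|\Delta\|_1\le3\sqrt s|\Delta|\}$, which has width at most $C\sqrt{s\log(ep/s)}$.

For matrices, replace $\|\cdot\|_1$ by the nuclear norm and use the matrix sign. The cones lie in $\{\|\Delta\|_*\le C\sqrt s|\Delta|\}$, which has width at most $C\sqrt{sm}$.

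For tensors, let $v$ be the dual of the spectral norm $\|\cdot\|$, and recall that $\mathbb E\|\gamma\|\le C\sqrt m$. Elements of $\Theta-\Theta$ have multilinear rank at most two, so they satisfy $v\le2^{q/2}|\cdot|$. This bounds the width of $\Theta-\Theta$.

For the descent cone, assume $a=e_1^{\otimes q}$, which is itself a subgradient. Let $W$ keep those entries of $\gamma$ that have at least two indices different from $1$. Consider unit vectors $z_1,\dots,z_q$ whose largest distance from $\mathbb Re_1$ is $t$. Then
$$|\langle a,\otimes_jz_j\rangle|\le1-t^2/2,\qquad|\langle W,\otimes_jz_j\rangle|\le2^q\|W\|t^2.$$
Hence $a+W/(2^{q+1}\|W\|)$ is also a subgradient (compare Yuan & Zhang, 2016). Every unit descent direction $\Delta$ thus satisfies $\langle\gamma,\Delta\rangle\le|\gamma-W|+2^{q+1}\|W\|$. The right-hand side has mean at most $C\sqrt m$.

Theorem 3 now gives the upper bounds.

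*Step 2 (lower bounds).* For each class, we find $\mathcal A\subset\Theta$ with $\log|\mathcal A|\le Cw^2$ and
$$w_{\mathcal A}(\varrho)\ge c\min\{\varrho,\omega\}\sqrt p.\tag{6}$$

- For matrices, take a symmetric $1/4$-net of the unit vectors of $\Theta$ (Candès & Plan, 2011, Lemma 3.1). Then $\|z\|_{\mathcal A}$ is at least half the length of the best rank-$s$ approximation of $z$. So $\operatorname{conv}\mathcal A$ contains the ball of radius $\omega=\frac12\sqrt{s/m}$.
- For tensors, take products of vectors from a symmetric $1/(2q)$-net of the sphere. Then $\|z\|_{\mathcal A}\ge\|z\|/2$, and $\|z\|$ is at least the length of the longest fiber. This gives $\omega=\frac12\sqrt{m/p}$.
- For sparse vectors, take all vectors with $s$ non-zero entries $\pm1/\sqrt s$. For $s\le l\le p$, their convex hull contains all vectors with $l$ non-zero entries $\pm\sqrt s/l$. Hence $w_{\mathcal A}(\sqrt{s/l})\ge c\sqrt{s\log(ep/l)}$. The case $l=p$ gives $\omega=\sqrt{s/p}$.

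By (3) and (6), $R=C\max\{n/p,1/\omega\}$ satisfies (2) for matrices, for tensors, and for sparse vectors with $p\le n^{3/4}s^{1/4}$. In the last case we use $p\le n$ and the smallness of $s/p$.

For sparse vectors with $p\ge n^{3/4}s^{1/4}$, take $R=C\sqrt p/w$, which is at least $(p/s)^{1/3}\ge n/p$. Put $\varrho=(p/(nR^2))^{1/3}$ and $l=\lceil s/\varrho^2\rceil$. Since (3) makes $p/s$ large,
$$l\le C's(n/s)^{2/3}\le C's(p/s)^{8/9}\le s(p/s)^{9/10}.$$
Thus $w_{\mathcal A}(\varrho)\ge cw$ with $c$ independent of $C$. The other conditions in (2) follow from (3). Theorem 2 gives the lower bounds. ∎

### Proof of Theorem 4

*Step 1 (neighborhoods).* Replacing $y$ by $-y$ if necessary, assume $\Delta:=\theta_1-\theta_0>0$. Put $\tau_i^2:=mV(\theta_i)$, so that $\tau_0\ge\sqrt\kappa\,\tau_1$ and $\tau_1\delta\ge\sqrt p$. For a small constant $\varepsilon$, let
$$B_k:=\Big\{\Lambda_k+x:\ \tau_1^2x_k^2+\tau_0^2\sum_{l\ne k}x_l^2\le\varepsilon^2\kappa\Big\}.$$
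All coordinates of such an $x$ are at most $\delta$ in absolute value. By Taylor's formula, $n\,d(\Lambda;\Lambda_k)\ge c\varepsilon^2\kappa$ on the boundary of $B_k$. By convexity, the same holds outside $B_k$.

*Step 2 (the score).* Let $j$ be the index from Theorem 1, and let $\xi_l$ be the centered sum of the responses in group $l$ under $\Lambda_j$. For $l\ne j$, the variable $\xi_l/\tau_0$ has variance one and satisfies $\log\mathbb Ee^{\pm\xi_l/\tau_0}\le e/2$. Its fourth moment is therefore bounded, and Hölder's inequality gives $\mathbb E(\xi_l)_+\ge c\tau_0$. By Chebyshev's inequality, with probability $0.9$,
$$|\xi|\le C\tau_0\sqrt p,\qquad|\xi_j|\le C\tau_0/\sqrt\kappa,\qquad\sum_{l\ne j}(\xi_l)_+\ge c_0\,p\,\tau_0.$$

At $\widehat\Lambda=\Lambda_j+x\in B_j$, the score $z$ satisfies $|z-\xi|\le3\varepsilon\tau_0\sqrt p$ and $|z_j-\xi_j|\le3\varepsilon\tau_0$. So some $k\ne j$ has $z_k\ge(c_0-3\varepsilon)\tau_0$.

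*Step 3 (violation of the path inequality).* For every $\Lambda=\Lambda_k+x'\in B_k$,
$$\begin{aligned}\langle z,\Lambda-\widehat\Lambda\rangle&=z_k(\Delta+x'_k)-z_j(\Delta+x_j)+\sum_{l\ne k}z_lx'_l-\sum_{l\ne j}z_lx_l\\&\ge\Delta\tau_0\big(c_0/2-C\varepsilon-C/\sqrt\kappa\big)-C\varepsilon\sqrt{p\kappa}.\end{aligned}$$
Since $\Delta\tau_0\ge2\sqrt{p\kappa}$, this bound is positive for small $\varepsilon$ and large $\kappa$. Thus (1) fails on $B_j$. ∎

For the converse stated after the theorem, let $\sup V/\inf V<\infty$. The parameter space is then $\mathbb R$, and each $\xi_l$ is sub-Gaussian with variance factor $m\sup V$. Use $u=\|\cdot-\theta_0\mathbf 1\|_1$ and $r=\max_l|\xi_l|$. The baseline groups are estimated exactly, and $m|\Psi'(\widehat\Lambda_j)-\Psi'(\theta_1)|\le2r$. With probability $0.9$, it follows that $n\,d\le4r^2/(m\inf V)\le C(\sup V/\inf V)\log p$.

### Proof of Theorem 5

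*Step 1 (neighborhoods and noise).* Here $|\cdot|$ is the Frobenius norm. For $\varepsilon\le1/2$, let
$$B_v:=\{\Lambda_v^{1/2}(I+E)\Lambda_v^{1/2}:E=E^\top,\ |E|\le\varepsilon\}.$$
The loss equals $\frac12(\operatorname{tr}E-\log\det(I+E))$, so it is at least $\varepsilon^2/6$ outside $B_v$.

Let $v_0$ be the index from Theorem 1 and $\Sigma:=\Lambda_{v_0}^{-1}\preceq I$. Suppose that $\widehat\Lambda\in\mathcal P_u\cap B_{v_0}$. Its score is $nZ/2$, where
$$Z=N+F,\qquad N:=\Sigma-\frac1n\sum_iX^i(X^i)^\top,\qquad F:=\widehat\Lambda^{-1}-\Sigma.$$
Write $\widetilde Z:=\Sigma^{-1/2}Z\Sigma^{-1/2}$, and likewise for $N$ and $F$. Then $|F|\le|\widetilde F|\le2\varepsilon$.

Put $\omega:=p/\sqrt n$. By Chebyshev's inequality, with probability $0.9$,
$$|N|\le|\widetilde N|\le C\omega,\quad|v_0^\top\widetilde Nv_0|\le\frac{C\omega}p,\quad|\operatorname{tr}N|\le\frac{C\omega}{\sqrt p},\quad p\operatorname*{ave}_{k<l}|N_{kl}|\ge c\,\omega.$$
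For the last bound, keep only pairs disjoint from the true edge. Each has $\mathbb E|N_{kl}|\ge c/\sqrt n$. Disjoint pairs are independent, so the average has variance at most $C/(pn)$.

*Step 2 (averaging the path inequality).* Let $q_v:=p\,v^\top Zv$ and $\rho:=\varepsilon+\varepsilon\omega+\omega/p$. Direct computation gives
$$\inf_{\Lambda\in B_v}\langle Z,\Lambda\rangle=\operatorname{tr}Z+q_v-\varepsilon\big(|Z|^2+2p|Zv|^2+q_v^2\big)^{1/2}.$$
Since $|q_{v_0}|\le|v_0^\top\widetilde Zv_0|$, we also have
$$|\langle Z,\widehat\Lambda\rangle-\operatorname{tr}Z|\le|q_{v_0}|+\varepsilon|\widetilde Z|\le C\rho.$$
Hence (1) implies $(q_v)_+\le C(\rho+\varepsilon\sqrt p\,|Zv|)$ for all $v$.

The average of $vv^\top$ is $I/p$. Therefore $\operatorname{ave}(q_v)_+\le C\rho$ and $\operatorname{ave}q_v=\operatorname{tr}Z$. The two values of $q_v$ for a pair $(k,l)$ differ by $2p|Z_{kl}|$, so $\operatorname{ave}|q_v|\ge c\omega-C\varepsilon$. Consequently,
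$$-\operatorname{tr}Z=\operatorname{ave}|q_v|-2\operatorname{ave}(q_v)_+\ge c\,\omega-C\rho.\tag{7}$$

*Step 3 (contradiction).* For a gauge, $\langle Z,\widehat\Lambda\rangle\ge0$, and so $-\operatorname{tr}Z\le C\rho$. This contradicts (7) if $\varepsilon=c'\min\{1,\omega\}$ with $c'$ small and $p$ large.

For any convex $u$, we have $-\operatorname{tr}Z\le C\omega/\sqrt p+2\varepsilon\sqrt p$. This contradicts (7) if $\varepsilon=c'\min\{1,\omega/\sqrt p\}$. ∎

## Appendix C: Empirical Process Terms

**Lemma C1 (localization on a cone).** *Let $0\le R'\le R$, $\|\cdot\|:=\|\cdot\|_{R'}$, and $N:=n/(R'\vee1)$. Let $T$ be a cone, and let $W\ge1$ satisfy*
$$\mathbb E\sup\{\langle h,\Delta\rangle:\Delta\in T,\ \|\Delta\|\le1\}\le W,\qquad N\ge C_2W^2,$$
*for a large universal $C_2$. There is an $r\ge0$, equal to zero if $R'=R$, such that with probability $0.95$ all $\Delta\in T$ satisfy*
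$$L(R'a+\Delta)+r\langle\Delta,a\rangle\le L(R'a)\quad\Longrightarrow\quad\|\Delta\|\le CW/\sqrt N\le1/2.$$

*Proof.* We bound the linear term and the remainder of the expansion of $L$ at $R'a$.

*Step 1 (linear term).* Put $\alpha_i:=\sigma(-R'\zeta_i)$ and
$$r:=\mathbb E\langle\alpha,\zeta\rangle=2n\int_0^\infty t\varphi(t)\{\sigma(Rt)-\sigma(R't)\}\,dt\ge0.$$
Since $\alpha_i^2\le e^{-R'\zeta_i/2}$, inequality (8) gives $\mathbb E|\alpha|^2\le CN$ and $\operatorname{var}\langle\alpha,\zeta\rangle\le CN/(R'\vee1)^2$. Given $\zeta$, the vector $G^\top\alpha$ is distributed as $|\alpha|h$. By Markov's inequality, with probability $0.98$,
$$\langle\Delta,a\rangle(\langle\alpha,\zeta\rangle-r)+\langle G^\top\alpha,\Delta\rangle\le CW\sqrt N\,\|\Delta\|\qquad(\Delta\in T).$$

*Step 2 (remainder).* Every observation contributes a non-negative remainder. For $i\in I:=\{i:(R'\vee1)|\langle x_i,a\rangle|\le1\}$, it is at least $c\min\{1,\langle x_i,\Delta\rangle^2\}$. Also $|I|\ge cN$ with probability $0.99$.

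Condition on $I$. For $\|\Delta\|=1$, the variables $\langle x_i,\Delta\rangle$, $i\in I$, are independent with density at most $C$. Hence $\mathbb E\min\{1,\langle x_i,\Delta\rangle^2\}\ge c$. By symmetrization and contraction, the largest deviation of $\sum_I\min\{1,\langle x_i,\Delta\rangle^2\}$ from its mean, over such $\Delta\in T$, has expectation at most $CW\sqrt{|I|}$. With probability $0.98$, all these sums are therefore at least $cN$.

For $\Delta\in T$ with $\|\Delta\|=\varrho\le1$, we use $\min\{1,t^2\}\ge\varrho^2\min\{1,t^2/\varrho^2\}$ and obtain
$$L(R'a+\Delta)+r\langle\Delta,a\rangle-L(R'a)\ge cN\varrho^2-CW\sqrt N\varrho.$$
This is positive at $\varrho=C'W/\sqrt N\le1/2$. By convexity along rays, the left-hand side is positive for all larger $\|\Delta\|$. ∎

**Lemma C2 (localization with a dense component).** *Let $\Theta$ have complexity $w$ with norm $v$. Let $a\in\Theta$, $0<R'\le R$, $0<t\le1$, and $M:=(t^2pR'/n)^{1/3}$. Suppose that, for a large universal $\Gamma$,*
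$$M\ge\Gamma,\qquad R'\ge\Gamma M,\qquad t\sqrt p\ge\Gamma R'w,\qquad Mn\ge\Gamma tp.$$
*With probability $0.95$, every minimizer $\nu a+b$ of $L$ over $\mathcal K:=\{v\le v(R'a)\}+\{|\cdot|\le t\}$ satisfies $|b|\le3t$ and $|\nu-R'|\le tR'/2$.*

*Proof.* We choose a level of $L$ that is reached in $\mathcal K$, and we show that it is reached only near $R'a$. Put $k:=Mn/R'$. Then $M^2k=t^2p$, $k\ge\Gamma^2w\sqrt p$, and $\sqrt p\ge\Gamma^3$.

*Step 1 (the level).* For $\lambda>0$, let
$$\mathcal S:=\Big\{\eta'\in\mathbb R^n:\sum_i\ell(\eta_i')\le\lambda\Big\},\qquad\chi(\alpha):=\inf_{\eta'\in\mathcal S}\langle\alpha,\eta'\rangle.$$
The function $\chi$ is concave, upper semicontinuous, and finite exactly on the non-negative orthant. As the orthant is polyhedral, $\chi$ is continuous there.

Let $\eta:=R'\zeta+tg$ and $\rho:=\operatorname{dist}(\eta,\mathcal S)$. Given $\zeta$, the mean $\mathbb E_g\rho$ decreases continuously from $\infty$ to $0$ in $\lambda$. Choose $\lambda$ so that it equals $t(\sqrt p-20)$. By Gaussian concentration, with probability $0.999$,
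$$t(|h|-36)\le\rho\le t(|h|-4),\qquad t\sqrt p/2\le\rho\le t\sqrt p.$$

If no $|b|\le t$ satisfies $R'\zeta+Gb\in\mathcal S$, separation gives
$$\min_{\alpha\in\mathbb S_+}\max_{|b|=t}\{\langle\alpha,R'\zeta+Gb\rangle-\chi(\alpha)\}\le0.$$
The comparison value in Lemma D2 is at least $t|h|-\rho>0$. Hence $\min_{\mathcal K}L\le\lambda$ with probability $0.998$.

*Step 2 (the normal vector).* By the optimality conditions, the projection of $\eta\notin\mathcal S$ onto $\mathcal S$ has coordinates $\eta_i+\psi_\mu(\eta_i)$ for some $\mu\in\mathbb R$. Here $\psi=\psi_\mu(x)>0$ solves $\psi=e^\mu\sigma(-x-\psi)$. This equation shows that $\psi_\mu$ increases with $\mu$ and that
$$\psi_\mu(x)\le2\ell(x-\mu),\qquad-\psi_\mu'(x)=\frac{\psi\,\sigma(x+\psi)}{1+\psi\,\sigma(x+\psi)}\le\min\{1,\psi\}.$$
For $\mu\ge8$ and $0\le x\le\mu/2$, it also gives $\psi_\mu(x)\ge\mu/4$ and $-\psi_\mu'(x)\ge1/2$.

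The density of $\xi:=R'\zeta_1$ is at most $\min\{1,e^\xi\}/R'$, and it is at least $c/R'$ on $[0,R']$. For $C\le\mu\le R'$ and $\psi=\psi_\mu(\xi+tg_1)$, we obtain
$$\mathbb E\psi^2\asymp\mathbb E\psi\xi\asymp\frac{\mu^3}{R'},\qquad-\mathbb E\psi g_1=-t\,\mathbb E\psi'\asymp\frac{t\mu}{R'},$$
$$\mathbb E(\psi^4+\psi^2\xi^2)\le\frac{C\mu^5}{R'},\qquad\mathbb E\psi^2g_1^2\le\frac{C\mu^3}{R'}.$$
The upper bounds follow from $\psi\le2e^{|g_1|}\ell(\xi-\mu)$. The lower bounds come from the event $\{\mu/8\le\xi\le\mu/4,\ |g_1|\le1\}$. The negative part of $\psi\xi$ has mean at most $C\mu/R'$ and is absorbed.

Since $n\mathbb E\psi^2\asymp(\mu/M)^3t^2p$, we can choose universal $c_3,C_3$ such that this mean is below $t^2p/8$ at $\mu=c_3M$ and above $2t^2p$ at $\mu=C_3M$.

The family $\psi_\mu$ is pointwise ordered. Hence $\{\psi_\mu^2\}$, $\{\psi_\mu\xi\}$, and $\{\psi_\mu g_1\}$ are VC-subgraph classes of bounded index. For such a class with envelope $F$, the expected largest deviation of the sum from its mean is at most $C(n\mathbb EF^2)^{1/2}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

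For $\mu\in[c_3M,C_3M]$, the three deviations are thus of order at most $M^2\sqrt k$, $M^2\sqrt k$, and $M\sqrt k=t\sqrt p$. The corresponding means have order $M^2k$, $M^2k$, and $tk$. As $k\ge\Gamma^2\sqrt p$, the deviations are negligible with probability $0.999$.

By monotonicity and the bounds on $\rho$, the value of $\mu$ for the projection lies in $[c_3M,C_3M]$. The unit normal $\alpha^0:=(\psi_\mu(\eta_i))_i/\rho$ satisfies $\chi(\alpha^0)-\langle\alpha^0,\eta\rangle=\rho$, and
$$A_1:=\langle\alpha^0,\zeta\rangle\asymp t\sqrt p/R',\qquad A_2:=-\langle\alpha^0,g\rangle\asymp k/\sqrt p.$$
In particular, $A_1\ge c\Gamma w$. Also $A_2/A_1\asymp Mn/(tp)=tR'/M^2$, so $c\Gamma\le A_2/A_1\le CR'/\Gamma^2$.

*Step 3 (excluding distant points).* Let $U$ be the compact set of $\nu a+b\in\mathcal K$ with $|b|\ge3t$ or $|\nu-R'|\ge tR'/2$. If $\min_UL\le\lambda$, then
$$\min_U\max_{\alpha\in\mathbb S_+}\{\chi(\alpha)-\langle\alpha,\nu\zeta+Gb\rangle\}\le0.$$
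Apply Lemma D2 with the signs of $G,g,h$ reversed, and insert $\alpha^0$. It suffices to show that, with probability $0.99$,
$$\rho+A_1(R'-\nu)+A_2(|b|-t)-\langle h,b\rangle>0\qquad\text{on }U.$$

The width of the descent cone and Markov's inequality give, with probability $0.999$ and throughout $\mathcal K$,
$$\langle h,b\rangle\le t|h|+Cw(|\nu-R'|+|b|+t).$$
A subgradient $z$ of $v$ at $a$ with $|z|\le2$ satisfies $\langle z,a\rangle=v(a)\ge1$ and $\langle z,\beta-R'a\rangle\le2t$ on $\mathcal K$. Hence $(\nu-R')_+\le2(|b|+t)$.

For large $\Gamma$, a point of $\mathcal K$ that violates the required inequality must therefore satisfy
$$\frac{A_1}2(R'-\nu)_++A_2(|b|-t)\le(2A_1+Cw)(|b|+t)\le\frac{A_2}3(|b|+t).$$
This forces $|b|\le2t$, $(R'-\nu)_+\le3tA_2/A_1<tR'/2$, and $(\nu-R')_+\le6t<tR'/2$. The point is not in $U$. ∎

## Appendix D: Notation and Properties of the Logistic Model

Write $\beta^*=Ra$ with $R\ge0$ and $|a|=1$, and decompose $\beta=\nu a+b$ with $b\perp a$. Let $\zeta_i:=y_i\langle x_i,a\rangle$. It has density $2\varphi(t)\sigma(Rt)$, where $\varphi$ is the standard normal density. Let $G$ have rows $y_i(x_i-\langle x_i,a\rangle a)$. These rows are independent standard Gaussian vectors in $a^\perp$, independent of $\zeta$.

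The vector of margins of $\beta$ is $\nu\zeta+Gb$. Up to a constant, the negative log-likelihood is
$$L(\beta)=\sum_i\ell\big(\nu\zeta_i+(Gb)_i\big),\qquad\ell(t):=\log(1+e^{-t}).$$
Given $x_i$, the event $\zeta_i<0$ has probability at most $e^{-R|\zeta_i|}$. Therefore
$$\mathbb E(e^{-\lambda\zeta_i}\mid x_i)\le2e^{-\lambda|\langle x_i,a\rangle|}\qquad(0\le\lambda\le R/2).\tag{8}$$

The vectors $g\in\mathbb R^n$ and $h\in a^\perp$ are standard Gaussian and independent of everything else. By Jensen's inequality, replacing $\gamma$ by $h$ does not increase a width. We write $\mathbb S_+$ for the unit vectors in $[0,\infty)^n$, and
$$\|\delta a+b\|_R^2:=\delta^2/(R\vee1)^2+|b|^2.$$

**Lemma D1 (geometry of the loss).** *Write $d=d(\beta;\beta^*)$.*

*(i) If $|\nu-R|\le(R\vee1)/2$ and $|b|\le3$, then $d\le C\|\beta-\beta^*\|_R^2/(R\vee1)$.*

*(ii) If $1\le\nu\le2R$ and $|b|\le3$, then $d\le C/\nu$.*

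*(iii) If $R\ge1$ and $\|\beta-\beta^*\|_R\ge1/2$, then $d\ge c/R$.*

*Proof.* Let $g_0,g_1$ be independent standard normal variables and $\Delta:=(\nu-R)g_0+|b|g_1$. Taylor's formula gives
$$d=\int_0^1(1-\lambda)\,\mathbb E\{\ell''(Rg_0+\lambda\Delta)\Delta^2\}\,d\lambda,\qquad e^{-|t|}/4\le\ell''(t)\le e^{-|t|}.$$

Claim (i) is immediate for $R\le1$. For $R\ge1$, use $|Rg_0+\lambda\Delta|\ge R|g_0|/2-3|g_1|$ and $\Delta^2\le\|\beta-\beta^*\|_R^2(R^2g_0^2+g_1^2)$.

For (ii), use $d\le\mathbb E\ell(\nu\zeta_1+|b|g_1)$, the bound $\ell(t)\le Ce^{-t/4}$, and (8) with $\lambda=\nu/4$.

For (iii), convexity reduces the claim to $\|\beta-\beta^*\|_R=1/2$. On the event $\{|Rg_0|\le1,|g_1|\le1\}$, the factor $\ell''$ is bounded below. The integral of $\Delta^2$ over this event is at least $c/R$, since the cross term vanishes by symmetry. ∎

**Lemma D2 (Gaussian comparison).** *Let $\alpha\in\mathbb R^n$ and $\beta=\nu a+b$ range over compact sets, and let $F$ be continuous. Put*
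$$Y:=\langle\alpha,Gb\rangle+F(\alpha,\beta),\qquad Y':=|b|\langle g,\alpha\rangle+|\alpha|\langle h,b\rangle+F(\alpha,\beta).$$
*For every real $t$,*
$$P(\min\max Y\le t)\le2P(\min\max Y'\le t),\qquad P(\max\max Y\ge t)\le2P(\max\max Y'\ge t).$$
*In the first inequality, either variable may be the one that is minimized.*

The first inequality is due to Gordon (1985); see Thrampoulidis et al. (2015) for this form. The second is Slepian's inequality. Both are applied to $Y+|\alpha||b|g_0$ with an independent standard normal $g_0$, and conditioning on the sign of $g_0$ gives the factor two. The optimal value of $Y'$ is what we call the *comparison value*.
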